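# The Price of Equal Votes in Crowd-Sourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $M$ independent labelers differ in quality, their labels are best combined by a weighted majority vote. We ask how much is lost if every vote must be a simple majority vote. The user may drop labelers and arrange the rest into committees, committees of committees, and so on, with one seat per labeler. The *price of equal votes* is the worst-case ratio between the error exponent of the weighted vote and that of the best such arrangement. We determine it for every number of tiers. For labeler selection alone it is $\frac12\log_2M+O(1)$, and with two tiers it is $2\log^*M+O(1)$. With $d\ge2$ tiers it is $2^{d-1}(\lambda_d(M)+O(1))$, where $\lambda_d$ is the $d$-th function of the inverse Ackermann hierarchy. With unlimited tiers it is $\Theta(2^{\alpha(M)})$, where $\alpha$ is the inverse Ackermann function. We also show that for some crowds the weighted vote is almost always right while every arrangement is almost a coin flip, and that all such crowds are of Ackermann size.

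**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Crowd-sourcing, labeler selection, majority vote, inverse Ackermann function

## 1. INTRODUCTION

Crowd-sourced labels are noisy, and some labelers are much noisier than others. Liu and Liu [12] use three devices to deal with this. They *select* the set of labelers whose simple majority is most accurate. On their tester tasks they *nest* simple majorities, taking a majority of majority outcomes. Finally, they *weight* the labels. They bound the regret of learning the best simple vote and the best weighted vote, each against its own benchmark. The gap between the two benchmarks is measured only in simulation.

This paper asks whether the first two devices can replace the third. We ask it for one round of labels and known accuracies, so the answer describes a loss that no amount of learning removes. Nesting may seem an unlikely remedy, since each committee discards its vote count. However, it can turn many weak labelers into one voter who deserves an equal seat beside a strong labeler.

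The optimal weights are due to Nitzan and Paroush [13] and Shapley and Grofman [14]. The error of the resulting rule is well understood [2, 8]. The choice of whom to include has been studied for juries [10] and for crowd workers [11, 12].

Nested majorities appear in jury theory as indirect or hierarchical voting [3, 5]. Böttcher and Kernell [6] prove that they are inferior to a direct vote for identical voters, and give heterogeneous examples in which they are superior. In circuit complexity, any weighted vote can be simulated by a polynomial-size majority circuit of depth two [9]. That simulation reads each input many times, which in our setting would itself be a form of weighting.

The closest mathematical precedents are in Banach space theory. The norm in our lower bounds is a variant of Tzafriri's norm [15], a relative of Tsirelson's (see [7]). Bellenot [4] found Ackermann-type growth in Tsirelson's space, and Johnson and Naor [16] used it to obtain a Euclidean distortion of $2^{\Omega(\alpha(n))}$. We take from this literature the idea of building hard vectors from blocks of rapidly increasing length. The recursive cutting of intervals in our algorithm follows a pattern familiar from other inverse Ackermann bounds, such as [1].

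To our knowledge, no earlier work bounds the worst-case gap between nested simple majorities and the weighted vote. We prove the following.

1. Optimal labeler selection, the benchmark of [12], loses a factor $\frac12\log_2M+O(1)$ in the error exponent in the worst case.
2. With $d\ge2$ tiers the factor is $2^{d-1}(\lambda_d(M)+O(1))$, uniformly in $d$. An explicit algorithm attains it.
3. With unlimited tiers the factor is $\Theta(2^{\alpha(M)})$.
4. We locate, within $O(1)$ levels of the Ackermann hierarchy, the smallest crowd on which weighting has accuracy at least $1-\varepsilon$ and nesting at most $\frac12+\varepsilon$.

Section 2 gives the model and treats selection alone. Sections 3 and 4 treat bounded and unlimited depth, and Section 5 treats weak labelers. Section 6 works an example and Section 7 closes. Proofs not given in the text are in the appendices.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

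### 2.1 The voting model

There are $M\ge2$ labelers and a binary task. Labeler $i$ is correct with probability $p_i$, independently of the others and of the true label. As in [12, Section 4], labelers who are worse than random have their labels flipped, so we take
$$1>p_1\ge\dots\ge p_M\ge\tfrac12 .$$
Logarithms are natural unless a base is shown, and all implied constants are absolute. We compare two kinds of rule, both of which break ties with independent fair coins.

1. *Weighted vote.* Label $i$ has weight $w_i=\log\frac{p_i}{1-p_i}$. We write $U_W$ for the accuracy of this rule.
2. *Hierarchy.* This is a rooted tree whose leaves are distinct labelers, not necessarily all of them. Each internal node is a *committee*, which reports the simple majority of its children, or *members*. The root gives the final label. We write $U_d$ for the best accuracy among hierarchies of depth at most $d$, where $1\le d\le\infty$.

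Thus $U_1$ is the utility $U(S^*)$ of the optimal selection in [12]. By the optimality of the weights, $U_1\le U_2\le\dots\le U_\infty\le U_W$. Define the error exponents and the *price of equal votes* by
$$X_d=-\log(1-U_d),\qquad X_W=-\log(1-U_W),\qquad \rho_d(M)=\sup_{p_1,\dots,p_M}\frac{X_W}{X_d}.$$
Equivalently, $\rho_d(M)$ is the least $\rho$ such that $1-U_d\le(1-U_W)^{1/\rho}$ for every crowd of size $M$.

Our first lemma extends the odd-size property of [12, Theorem 1].

**LEMMA 1.** *The accuracy of a hierarchy is at least $1/2$ and is nondecreasing in each $p_i$. The value $U_d$ is attained by a hierarchy all of whose committees have odd size at least 3.*

### 2.2 The strength of a vote

A labeler or committee of accuracy $p$ has *advantage* $\theta=2p-1$ and *strength*
$$J(p)=-\log\big(4p(1-p)\big)=-\log(1-\theta^2)\ge\theta^2 .$$
Put $J_i=J(p_i)$, $\Phi=\sum_iJ_i$ and $E_d=J(U_d)$. Directly from the definitions,
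$$X_d\ge E_d+\log2,\qquad w_i=J_i+2\log(1+\theta_i).\tag{1}$$
The next lemma is a form of the standard Bhattacharyya bounds.

**LEMMA 2.** *We have $J(U_W)\le\Phi$ and*
$$\frac\Phi2\le X_W\le\frac\Phi2+\sqrt\Phi+\frac12\Big(\sum_iJ_i^2\Big)^{1/2}+\log2 .$$

A committee of equals keeps at least half of its members' total strength.

**LEMMA 3.** *A committee of $k$ independent members, each of strength at least $s$, has strength at least $ks/2$. If $k$ is odd, its strength is also at least $\frac2\pi ks\,e^{-ks}$.*

Applying Lemma 3 to the best $i$ labelers, and then using Lemma 2 and (1), we get
$$J_i\le\frac{2E_1}{i},\qquad X_W\le\frac\Phi2+\sqrt\Phi+2X_1 .\tag{2}$$

### 2.3 The price of selection alone

**THEOREM 1.** $\ \frac12\log_2(M+1)\le\rho_1(M)\le\frac12\log_2M+O(1)$.

In the crowd that gives the lower bound, each range of ranks $k,\dots,2k-1$ has the same total weight. The weighted vote profits from about $\log_2M$ disjoint ranges, while a single committee is limited by its weaker half.

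### 2.4 Slowly growing functions

Define
$$A_1(n)=2^n,\qquad A_{d+1}(0)=1,\qquad A_{d+1}(n+1)=A_d\big(A_{d+1}(n)\big),$$
$$\lambda_d(M)=\min\{n:A_d(n)\ge M\},\qquad \alpha(M)=\min\{d\ge1:A_d(3)\ge M\}.$$
Then $\lambda_1(M)=\lceil\log_2M\rceil$, $\lambda_2(M)=\log^*M$, and $\alpha$ is the inverse Ackermann function. The values $A_d(n)$ are powers of two, increasing in $n$ and nondecreasing in $d$, with $A_d(2)=4$.

**LEMMA 4.** *For all $d,m,n$ we have $A_d(m+n)\ge A_d(m)A_d(n)$. For $d\ge2$ we have $\log_2A_d(5)\ge4^{d+2}$ and $A_d(6)\le A_{d+2}(3)$.*

## 3. NESTED MAJORITY VOTES WITH $d$ TIERS

### 3.1 A grouping algorithm NEST

Lemma 3 suggests seating only equals together. Labelers of different strengths can be made into equal committees by varying the committee sizes, but each size leaves some labelers over. This limits the range of strengths that one tier can equalize. Each further tier merges many such ranges.

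The algorithm in Figure 1 keeps track of strength through *nominal values*. The nominal value of a hierarchy is the sum of those of its labelers. The base 17 is chosen to be odd and larger than 16. We exclude the trivial crowd with all $p_i=1/2$.

> **Nested grouping: NEST** (depth $d\ge2$)
>
> **1:** Put $B=\max_i iJ_i$ and $z_i=J_i/B$. Drop the labelers with $z_i>1/17$ or $z_i<1/M$.
>
> **2:** The *level* of a remaining labeler $i$ is the largest integer $a\ge1$ with $a^217^a\le1/z_i$. Her *quota* is $q=\lceil17^{-a}/z_i\rceil$. Her nominal value is $1/(q17^a)\le z_i$.
>
> **3:** Let $I\subseteq[b,A_h(b))$ be an interval of levels with least element $b$. The procedure $\mathrm{Pack}(h,I)$ groups the labelers with levels in $I$ into disjoint *units*, each a hierarchy of depth $h$ and nominal value $17^{-b}$.
>
> **3.1:** If $h=1$, then for each $a\in I$ and each $q$, form committees of $q17^{a-b}$ labelers of level $a$ and quota $q$. Drop incomplete committees.
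>
> **3.2:** If $h>1$, put $b_0=b$ and $b_{j+1}=A_{h-1}(b_j)$. For each nonempty $I_j=I\cap[b_j,b_{j+1})$, form committees of $17^{b_j-b}$ units returned by $\mathrm{Pack}(h-1,I_j)$. Drop incomplete committees.
>
> **4:** For $0\le j<\lambda_d(M)$, run $\mathrm{Pack}\big(d-1,[A_d(j),A_d(j+1))\big)$ and seat the resulting units, if any, in one root committee. Return the most accurate of these hierarchies and the optimal single committee.

**Figure 1: The algorithm NEST**

### 3.2 Main results

**THEOREM 2.** *For all $d\ge2$ and $M\ge2$,*
$$2^{d-1}\big(\lambda_d(M)-8\big)\ \le\ \rho_d(M)\ \le\ 2^{d-1}\lambda_d(M)+d+186 .$$
*The output of NEST attains the upper bound.*

In particular $\rho_2(M)=2\log^*M+O(1)$. From then on, each new tier doubles the leading constant and moves one step along the inverse Ackermann hierarchy.

### 3.3 Analysis of NEST

**Step 1:** We first account for what the algorithm throws away. Note that $z_i\le1/i$, that $\sum_iz_i=\Phi/B$, and that $B\le2E_1$ by (2).

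**LEMMA 5.** *The nominal values assigned in line 2 sum to at least $\Phi/B-117$.*

**LEMMA 6.** *The labelers dropped by $\mathrm{Pack}(h,I)$ have total nominal value at most $(67+h)\sum_{a\in I}2^{-a}$.*

**Step 2:** Write $\lambda=\lambda_d(M)$. Every level is less than $M\le A_d(\lambda)$, so the disjoint intervals in line 4 cover all levels. By Lemmas 5 and 6, the hierarchies built there have total nominal value at least $\Phi/B-d-183$.

Within each committee all members have the same nominal value. By Lemma 3 and induction, a node of height $h$ and nominal value $v$ has strength at least $2^{-h}Bv$. Let $E\ge E_1$ be the strength of the output. Each of the at most $\lambda$ hierarchies then has nominal value at most $2^dE/B$. Therefore
$$\Phi\le RE,\qquad R=2^d\lambda+2d+366 .\tag{3}$$

**Step 3:** Let $X$ be the error exponent of the output, so that $X\ge E+\log2$ and $X\ge X_1$. By (2), (3) and the AM–GM inequality,
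$$X_W\le\frac{RE}2+\sqrt{RE}+2X\le\frac R2(E+\log2)+\frac{E}{2\log2}+2X\le\Big(\frac R2+3\Big)X .$$
This is the upper bound in Theorem 2.

### 3.4 A matching lower bound

**Step 1:** We replace each hierarchy by a linear functional. Fix $\gamma\in\{1/2,\,2/\pi\}$. The second value is needed only in Section 5.

Consider finite rooted trees in which every internal node has at least three children and the leaves carry distinct positive integers. For a leaf $i$ whose ancestors have $k_1,\dots,k_h$ children, put
$$c_i=\prod_{l=1}^h\sqrt{\frac{\gamma}{k_l-1}},\qquad \mu_i=\prod_{l=1}^h\frac1{k_l}.$$
Then
$$\sum_i\mu_i=1,\qquad c_i^2=\mu_i\prod_{l=1}^h\frac{\gamma k_l}{k_l-1},\qquad \frac{\gamma k_l}{k_l-1}\le\frac3\pi<0.98^2 .\tag{4}$$

All vectors below are nonnegative and finitely supported. The *size* of $x$ is its number of nonzero entries, and $\|x\|$ is its Euclidean norm. The *score* of a tree on $x$ is $\sum_ic_ix_i$. Let $N_d(x)$ be the supremum of the scores of trees of depth at most $d$, including single leaves.

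**LEMMA 7.** *Let $\gamma=1/2$ and $1\le d\le\infty$. If $x\ne0$ has size at most $M$, then*
$$\rho_d(M)\ge\frac{\|x\|^2}{2N_d(x)^2}.$$

**Step 2:** By (4), a small committee loses less than the factor $\gamma$. The next lemma shows that small committees nevertheless cannot do the work of an additional tier.

**LEMMA 8.** *Let $\|y\|=1$, and let $D\ge d\ge2$ and $K\ge2$ be integers. Then*
$$N_D(y)\le\big(\gamma(1+1/K)\big)^{d/2}+K^DN_{d-1}(y),\qquad N_\infty(y)\le N_D(y)+0.98^D .$$

**Step 3:** We join blocks that are hard for depth $d-1$. Their sizes grow so fast that the size of the root committee can suit only one of them.

**LEMMA 9.**
*(i) For integers $d\ge1$ and $n\ge2$ there is a unit vector $y$ of size at most $A_d(6n)$ with $N_d(y)\le n^{-1/2}$.*

*(ii) For integers $d\ge2$ and $L\ge1$ there is a vector $x$ of size at most $A_d(L+5)$ with $\|x\|^2\ge L-2$ and $N_d(x)\le\gamma^{d/2}$.*

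**Step 4:** The lower bound in Theorem 2 is trivial unless $\lambda_d(M)>8$. In that case take $L=\lambda_d(M)-6$, so that $A_d(L+5)<M$. Lemmas 7 and 9(ii) give $\rho_d(M)\ge2^{d-1}(L-2)$, which completes the proof.

### 3.5 Discussion

**3.5.1 Distinct accuracies.** The ratio $X_W/X_d$ is continuous in $(p_1,\dots,p_M)$. Requiring distinct accuracies, as in [12], therefore does not change $\rho_d(M)$.

**3.5.2 Small errors.** The upper bounds hold at every error level. The lower bounds are approached by crowds for which both error probabilities tend to zero, so they are not caused by rules that are close to guessing.

**3.5.3 Constants.** We have not optimized the additive constants. At practical crowd sizes they dominate the upper bound of Theorem 2, which should be read as a result on the worst-case growth rate.

## 4. UNLIMITED TIERS AND THEIR PRICE

Theorem 2 suggests stopping at about $\alpha(M)$ tiers. No deeper or less regular hierarchy improves the resulting worst-case guarantee by more than a constant factor.

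**THEOREM 3.** *For $M\ge9$,*
$$2^{\alpha(M)-8}\ \le\ \rho_\infty(M)\ \le\ 3\cdot2^{\alpha(M)-1}+\alpha(M)+186 .$$

The upper bound is Theorem 2 with $d=\alpha(M)\ge2$, for which $\lambda_d(M)\le3$. The lower bound needs one vector that is hard for all depths at once.

**LEMMA 10.** *For $d\ge2$ there is a unit vector $y$ of size at most $A_{d+2}(3)$ with $N_\infty(y)\le4\gamma^{d/2}$.*

Since $\rho_\infty\ge1$, we may assume $\alpha(M)\ge5$. Take $d=\alpha(M)-3$, so that $A_{d+2}(3)<M$. Lemmas 7 and 10 give $\rho_\infty(M)\ge2^d/32$, which proves Theorem 3.

## 5. CROWDS OF WEAK LABELERS

We next ask whether equal votes can fail outright. For $0<\varepsilon\le1/4$, let $M_\varepsilon$ be the least size of a crowd with
$$U_W\ge1-\varepsilon\qquad\text{and}\qquad U_\infty\le\tfrac12+\varepsilon .$$
In this regime a tier costs a factor $\pi/2$ rather than 2.

**THEOREM 4.** *The number $M_\varepsilon$ is finite, and*
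$$\alpha(M_\varepsilon)=\log_{\pi/2}\frac{\log(1/\varepsilon)}{\varepsilon^2}+O(1).$$

The proof uses the following counterpart of Lemma 7.

**LEMMA 11.** *With $\gamma=2/\pi$, every crowd satisfies $2U_\infty-1\le N_\infty(\theta_1,\dots,\theta_M)$.*

## 6. NUMERICAL EXAMPLE

Nesting already helps with five labelers. Table 1 gives exact values for the accuracies $(0.8,0.8,0.7,0.7,0.7)$.

| Rule | Accuracy |
|---|---|
| Best labeler | 0.8 |
| Majority of the best three | 0.864 |
| Majority of all five (the optimal selection) | 0.88732 |
| $\mathrm{Maj}(1,2,\mathrm{Maj}(3,4,5))$ | 0.89088 |
| Weighted vote | 0.89088 |

**Table 1: Selection, nesting and weighting on five labelers**

The last two rules coincide because $2\log4>3\log(7/3)$. In both, the two strong labelers decide when they agree, and the other three decide otherwise.

## 7. CONCLUSION

Labeler selection can lose a logarithmic factor in the error exponent relative to weighting. A second tier of simple majority votes reduces the factor to $2\log^*M+O(1)$, and about $\alpha(M)$ tiers reduce it to $\Theta(2^{\alpha(M)})$. No arrangement of equal votes reduces it to a constant. We leave open whether the same rates hold when committees may use supermajority rules, or when tasks have more than two labels.

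## Appendices

We write $\beta_r=\binom{2r}r4^{-r}$ and use Wallis's bounds: $\beta_r^2\ge\frac{2}{\pi(2r+1)}$ for $r\ge0$, and $\beta_r^2\le\frac1{\pi r}$ for $r\ge1$.

We also use the fact that the advantage of an odd committee is multilinear in its members' advantages. Its partial derivative with respect to one member is the probability that the other members tie.

### Proof of Lemma 1

The members of a committee depend on disjoint sets of labelers, so they are correct independently. The committee's accuracy is nondecreasing in theirs, and equals $1/2$ when theirs all do. The first claim follows by induction.

Now delete a uniformly random member from an even committee. If the vote was not tied, the margin was at least two and the outcome is unchanged. If it was tied, the outcome is a fair coin. The accuracy is thus unchanged on average, so some fixed deletion does not reduce it. A committee of one can be replaced by its member. Repeating these steps gives a hierarchy of the stated form, and there are finitely many of those. ∎

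### Proof of Lemma 2

Let $P_\pm(\sigma)$ be the probability of the label vector $\sigma\in\{\pm1\}^M$ when the truth is $\pm1$. Then
$$P_\pm(\sigma)=2^{-M}e^{-\Phi/2}\exp\Big(\pm\tfrac12\sum_i\sigma_iw_i\Big).$$
Hence, with $\sigma$ uniform in the expectation,
$$1-U_W=\tfrac12\sum_\sigma\min(P_+,P_-)=\tfrac12e^{-\Phi/2}\,\mathbb E\exp\Big(-\tfrac12\Big|\sum_i\sigma_iw_i\Big|\Big).$$
The expectation is at most 1, and by Jensen's inequality it is at least $e^{-\|w\|/2}$. By (1), $w_i\le J_i+2\sqrt{J_i}$, so $\|w\|\le(\sum_iJ_i^2)^{1/2}+2\sqrt\Phi$. This proves the bounds on $X_W$.

Finally, Cauchy–Schwarz gives
$$e^{-\Phi/2}=\sum_\sigma\sqrt{\min(P_+,P_-)\max(P_+,P_-)}\le\sqrt{4U_W(1-U_W)},$$
which says that $J(U_W)\le\Phi$. ∎

### Proof of Lemma 3

By monotonicity we may assume that all members have advantage $\theta$, where $1-\theta^2=e^{-s}$. For $k=2r+1$ the committee has advantage
$$F(\theta)=k\beta_r\int_0^\theta(1-t^2)^r\,dt .$$
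Put $G(\theta)=F(\theta)^2+(1-\theta^2)^{r+1}-1$. Then $G(0)=G(1)=0$ and
$$G'(\theta)=2\theta(1-\theta^2)^r\Big(k\beta_r\frac{F(\theta)}\theta-(r+1)\Big).$$
Since $F$ is concave on $[0,1]$ and $F(0)=0$, the last factor is nonincreasing. So $G'$ can change sign only from positive to negative, and $G\ge0$. The strength is therefore at least $(r+1)s$. By the deletion argument of Lemma 1, $2r+2$ equal members have the same accuracy as $2r+1$. This proves the bound $ks/2$ for both parities.

For odd $k$, the strength is also at least
$$F(\theta)^2\ge k^2\beta_r^2\,\theta^2(1-\theta^2)^{2r}\ge\tfrac2\pi k\,(1-e^{-s})e^{-2rs}\ge\tfrac2\pi ks\,e^{-ks}.\qquad∎$$

### Proof of Theorem 1

*Lower bound.* Take $w_i=t\log_2(1+1/i)$ with $t>0$. In any committee of size $2k-1$, the $k$ weakest members have total weight at most $\sum_{i=k}^{2k-1}w_i=t$. Since $1-p_i\ge\frac12e^{-w_i}$, they all err with probability at least $2^{-k}e^{-t}$. Thus $X_1\le t+M\log2$.

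By (1), $J_i\ge w_i-\log4$. Lemma 2 then gives $X_W\ge\frac t2\log_2(M+1)-M\log2$. Let $t\to\infty$.

*Upper bound.* Write $X=X_1\ge\log2$, $m=\min(M,\lceil4X\rceil)$ and $\ell=\log(M/m)$.

We first bound the total strength of the best $m$ labelers. The best $2k-1$ labelers can err as a committee only if some $k$ of them all err. Hence
$$e^{-X}\le4^k\prod_{i=k}^{2k-1}(1-p_i)\le4^k\exp\Big(-\sum_{i=k}^{2k-1}J_i\Big).$$
So the ranks $k,\dots,2k-1$ have total strength at most $X+k\log4$. Sum this over $k=1,2,4,\dots$ with $2k-1\le m$. These values of $k$ sum to at most $m=O(X)$, and a last incomplete block contributes at most $2X$ by (2). Thus
$$\sum_{i\le m}J_i\le X\log_2m+O(X).\tag{5}$$

Next suppose $m<M$. Hoeffding's inequality for the best $n$ labelers gives $\sum_{i\le n}\theta_i\le\sqrt{2Xn}$ for every $n\le M$. For $i\ge m$ it follows that $\theta_i^2\le2X/i\le1/2$, and so $J_i\le2\theta_i^2$.

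Put $g_i=\sqrt{2X}(\sqrt i-\sqrt{i-1})$ and $u_i=\min(\theta_i,\theta_m)$. The partial sums of $g$ dominate those of $\theta$, and $u$ is nonnegative and nonincreasing. Summation by parts gives
$$\sum_{i>m}\theta_i^2\le\sum_iu_i\theta_i\le\sum_iu_ig_i=\theta_m\sqrt{2Xm}+\sum_{i>m}\theta_ig_i\le2X+\frac12\sum_{i>m}(\theta_i^2+g_i^2).$$
By Cauchy–Schwarz, $g_i^2\le\frac X2\int_{i-1}^i\frac{dt}t$ for $i\ge2$. Therefore
$$\sum_{i>m}J_i\le8X+X\ell .\tag{6}$$

By (5) and (6), $\Phi\le X(\log_2m+\ell+O(1))$. Since $\log_2m=O(X)$, we also have
$$\sqrt\Phi\le\sqrt{X\ell}+O(X)\le0.2X\ell+O(X).$$
Now (2) gives $X_W/X\le\frac12\log_2m+0.7\ell+O(1)$. This is at most $\frac12\log_2M+O(1)$, because $0.7<1/(2\log2)$. ∎

### Proof of Lemma 4

The first claim is an equality for $d=1$, and is trivial when $m$ or $n$ is zero. For $d\ge2$, since $A_d(n)$ is a power of two,
$$A_d(n+1)\ge2^{A_d(n)}\ge A_d(n)^2 .\tag{7}$$
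So for $m\ge n\ge1$ we have $A_d(m+n)\ge A_d(m)^2\ge A_d(m)A_d(n)$.

Next, $A_{d+1}(3)=A_d(4)\ge2A_d(3)$ and $A_1(3)=8$, so $A_d(3)\ge2^{d+2}$. For $d\ge2$, (7) then gives $\log_2A_d(5)\ge A_d(4)\ge4^{d+2}$. Finally,
$$A_{d+2}(3)=A_{d+1}(4)=A_d\big(A_{d+1}(3)\big)\ge A_d(6).\qquad∎$$

### Proof of Lemma 5

Labelers with $z_i>1/17$ have rank at most 16, so their $z_i$ sum to less than 4. The values $z_i<1/M$ sum to less than 1.

A labeler of level $a$ has $z_i\le1/(a^217^a)$ and rank $i\le1/z_i<(a+1)^217^{a+1}$. The $z_i$ of level $a$ therefore sum to at most 68, and their quotas satisfy
$$a^2\le q\le17(a+1)^2\le68a^2 .\tag{8}$$
Passing to the nominal value loses at most $z_i/q\le z_i/a^2$. The total rounding loss is at most $68\sum_aa^{-2}<112$. ∎

### Proof of Lemma 6

For $h=1$ all levels in $I$ are below $2^b$, so by (8) there are at most $68\cdot8^b$ pairs $(a,q)$. Each pair leaves over a nominal value of less than $17^{-b}$. The loss is at most $68\cdot2^{-b}$.

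For $h>1$, iterating $A_{h-1}$ a total of $b$ times from the starting value $b\ge1$ gives at least $A_h(b)$. So the nonempty intervals $I_j$, which partition $I$, number at most $b$. By induction, the recursive calls lose at most $(66+h)\sum_{a\in I}2^{-a}$. The incomplete committees lose a further $b\,17^{-b}\le2^{-b}$ at most. ∎

### Proof of Lemma 7

Give the labelers weights $w_i=tx_i^2$, padding $x$ with zeros if needed. Take an optimal hierarchy of the form in Lemma 1. We claim that a subtree with $n$ leaves and score $s$ errs with probability at least $2^{-n}e^{-ts^2}$. For a leaf this holds because $1-p_i\ge\frac12e^{-w_i}$.

Consider a committee whose members have scores $s_1\le\dots\le s_{2r+1}$. Put $P=\sum_{j\le r+1}s_j$ and $Q=\sum_{j>r+1}s_j$. Its score is $s=(P+Q)/\sqrt{4r}$, and
$$\sum_{j\le r+1}s_j^2\le s_{r+1}P\le\frac{PQ}r\le\frac{(P+Q)^2}{4r}=s^2 .$$
The committee errs whenever its first $r+1$ members do, so the claim follows by independence.

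Thus $X_d\le tN_d(x)^2+M\log2$. By Lemma 2 and (1), $X_W\ge\frac t2\|x\|^2-M\log2$. Let $t\to\infty$. ∎

### Proof of Lemma 8

Fix a tree of depth at most $D$. Call an internal node *large* if it has more than $K$ children, and *small* otherwise. By (4), a leaf with at least $d$ large ancestors has $c_i^2\le\mu_i(\gamma(1+1/K))^d$. By Cauchy–Schwarz, these leaves contribute at most $(\gamma(1+1/K))^{d/2}$ to the score.

For the other leaves we use dummy leaves, which carry fresh indices outside the support of $y$. For each $\sigma=(\sigma_0,\dots,\sigma_{D-1})\in\{1,\dots,K\}^D$, form a new tree in two steps.

- Replace each small node at original distance $j$ from the root by its $\sigma_j$-th child, or by a dummy leaf if there is no such child.
- In the resulting tree, replace each internal node at depth $d-1$ by a dummy leaf.

The new tree has depth at most $d-1$, so its score is at most $N_{d-1}(y)$. A leaf with fewer than $d$ large ancestors survives whenever $\sigma$ follows its path. Its coefficient does not decrease, because only factors less than 1 are removed. Summing over $\sigma$, these leaves contribute at most $K^DN_{d-1}(y)$. This proves the first inequality.

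In an arbitrary tree, the leaves of depth at most $D$ contribute at most $N_D(y)$, as one sees by cutting the tree at depth $D$. By (4) and Cauchy–Schwarz, the deeper leaves contribute at most $0.98^D$. ∎

### Proof of Lemma 9

For (i) with $d=1$, take the classical vector $x_i=\sqrt i-\sqrt{i-1}$ for $i\le2^{6n}$. Any $k$ entries sum to at most $\sqrt k$, so $N_1(x)\le1$ by (4). Also $\|x\|^2\ge\sum_i\frac1{4i}\ge\frac{6n\log2}4\ge n$. Normalizing gives $y$.

For $d\ge2$, statement (ii) with $L=n+2$ implies (i), since $n+7\le6n$. It remains to deduce (ii) for $d$ from (i) for $d-1$.

*The vector.* Write $A=A_{d-1}$ and define
$$K_j=2^{d+j+2},\qquad n_1=K_1^{2d+2},\qquad s_j=A(6n_j),\qquad n_{j+1}=s_j^8 .$$
Then $s_j\ge n_j\ge K_j^{2d+2}$ and $1/K_j\le\gamma^{d/2}2^{-j-2}$. Choose unit vectors $y_1,\dots,y_L$ with disjoint supports, where $y_j$ has size at most $s_j$ and $N_{d-1}(y_j)\le n_j^{-1/2}$. Put
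$$x=\sum_{j=1}^L(1-2^{-j})\,y_j .$$
Then $\|x\|^2=\sum_j(1-2^{-j})^2\ge L-2$.

*Its size.* By Lemma 4,
$$49n_{j+1}=49A(6n_j)^8\le A(n_j)A(48n_j)\le A(49n_j),$$
and $49n_1\le2^{6+(2d+2)(d+3)}\le A_d(5)$. By induction, $49n_{L+1}\le A_d(L+5)$. The size of $x$ is at most $Ls_L\le n_{L+1}$, as required.

*Its score.* We have $(1+1/K_j)^{d/2}\le1+d/K_j\le1+2^{-j-2}$. Lemma 8 with $D=d$ and $K=K_j$ therefore gives
$$N_d(y_j)\le\gamma^{d/2}(1+2^{-j-2})+\frac1{K_j}\le\gamma^{d/2}(1+2^{-j-1}).\tag{9}$$

A single leaf has score at most $n_1^{-1/2}\le\gamma^{d/2}$. Take any other tree of depth at most $d$, and let its root have $k$ children. Let $j$ be the least index in $\{1,\dots,L\}$ with $k\le s_j^4$, or $j=L$ if there is none.

If $j>1$, then $k>s_{j-1}^4$. Every coefficient is at most $k^{-1/2}$ by (4), and the entries of $y_l$ sum to at most $\sqrt{s_l}$. So the blocks $l<j$ contribute at most
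$$\frac{(j-1)\sqrt{s_{j-1}}}{s_{j-1}^2}\le\frac1{s_{j-1}}\le\frac1{K_j}.$$

If $j<L$, then $k\le s_j^4$. Each of the $k$ subtrees of the root has score at most $n_l^{-1/2}$ on $y_l$, and the root's factor is at most $k^{-1/2}$. So the blocks $l>j$ contribute at most
$$\sqrt k\sum_{l>j}n_l^{-1/2}\le s_j^2\cdot2s_j^{-4}\le\frac1{K_j}.$$

Adding block $j$ by means of (9), the score is at most
$$\gamma^{d/2}\Big[(1-2^{-j})(1+2^{-j-1})+2^{-j-1}\Big]\le\gamma^{d/2}.\qquad∎$$

### Proof of Lemma 10

Apply Lemma 9(i) at depth $d-1$ with $n=2^{37d^2}$. Since $37d^2+3\le4^{d+2}$, Lemma 4 gives $6n\le A_d(5)$. The vector $y$ therefore has size at most
$$A_{d-1}\big(A_d(5)\big)=A_d(6)\le A_{d+2}(3).$$
Now use Lemma 8 with $K=d$ and $D=18d$. As $0.98^{18}<2^{-1/2}$ and $\gamma\ge1/2$,
$$N_\infty(y)\le\sqrt e\,\gamma^{d/2}+d^{18d}\,2^{-37d^2/2}+0.98^{18d}\le4\gamma^{d/2}.\qquad∎$$

### Proof of Lemma 11

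We first show that $2r$ independent voters with advantages in $[0,1]$ tie with probability at most $\beta_r$. This probability is multilinear in the advantages, so its maximum is attained when $l$ voters are perfect and the rest are fair coins. It is then zero for $l>r$, and $\binom{2r-l}r2^{-(2r-l)}$ otherwise. Increasing $l$ by one multiplies this by $2(r-l)/(2r-l)\le1$. The maximum is thus at $l=0$, where it equals $\beta_r$.

Consider a committee of size $k=2r+1\ge3$. Its advantage vanishes when all members have advantage zero, and its partial derivatives are at most
$$\beta_r\le\sqrt{\frac{2/\pi}{k-1}} .$$
So its advantage is at most this factor times the sum of its members' advantages. By induction, the advantage of a hierarchy of the form in Lemma 1 is at most its score on $(\theta_1,\dots,\theta_M)$. ∎

### Proof of Theorem 4

Put $Q=\varepsilon^{-2}\log(1/\varepsilon)$ and $\gamma=2/\pi$.

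*Existence and upper bound.* Let $d=\lceil\log_{\pi/2}(8Q)\rceil\ge2$, and take $y$ from Lemma 10. Give the labelers the advantages $\theta=\sqrt{2\log(1/\varepsilon)}\,y$. Then $N_\infty(\theta)\le2\varepsilon$. In particular every $\theta_i$ is at most $2\varepsilon<1$, so this is a valid crowd.

Lemma 11 gives $U_\infty\le\frac12+\varepsilon$. Since $\Phi\ge\|\theta\|^2=2\log(1/\varepsilon)$, Lemma 2 gives $U_W\ge1-\varepsilon$. Hence $M_\varepsilon\le A_{d+2}(3)$, that is, $\alpha(M_\varepsilon)\le d+2$.

*Lower bound.* Take a crowd of size $M_\varepsilon$ with the two defining properties. Run NEST with $d=\max(2,\alpha(M_\varepsilon))$, so that $\lambda_d(M_\varepsilon)\le3$. Every hierarchy on this crowd has strength at most $-\log(1-4\varepsilon^2)\le5\varepsilon^2$. In particular $B\le10\varepsilon^2$.

If a committee has $k$ members of strength at least $s$, the first bound of Lemma 3 forces $ks\le10\varepsilon^2$. The committees formed in line 3.2 have odd size, so the second bound of Lemma 3 applies to them. In those $d-2$ tiers, the factor $1/2$ used in Step 2 of Section 3.3 can therefore be replaced by $\frac2\pi e^{-10\varepsilon^2}$. In place of (3) we obtain
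$$\Phi\le\Big[12\big(\tfrac\pi2e^{10\varepsilon^2}\big)^{d-2}+2d+366\Big]\cdot5\varepsilon^2 .$$

On the other hand, Lemma 2 gives $\Phi\ge-\log(4\varepsilon(1-\varepsilon))\ge c\log(1/\varepsilon)$ for an absolute constant $c>0$. Combining the two bounds,
$$d\,\big(\log(\pi/2)+10\varepsilon^2\big)\ge\log Q-O(1).$$
Since $\varepsilon^2\log Q$ is bounded, $d\ge\log_{\pi/2}Q-O(1)$. ∎
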